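\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Polynomial argmin with noise in all variables]{Polynomial argmin with Gaussian noise in all variables: near-optimal error certificates for every function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function $f:[-1,1]^n\to[-1,1]$ is sampled at $N$ random points. Both the points and the values are observed with Gaussian noise of known positive variances. The sampling density is either uniform, or unknown between two known positive bounds. We construct a polynomial argmin approximant and a bound on its squared $L^2$ error which holds with probability $0.9$ for any measurable $f$. We prove three results.
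(i) For \emph{every} $f$, the expected bound is, up to a constant, no larger than that of any method with the same guarantee and $cN/(\log N)^{n+2}$ samples, even a method designed for that $f$.
(ii) For $n\ge2$ and functions with separated $C^s$ pieces and nondegenerate $C^\beta$ interfaces, the minimax squared error has exact order $(\log\log N/\log N)^{\kappa}$. Here $\kappa=\min(2s,\beta)$ for the uniform density and $\kappa=\min(2s,\beta,2)$ for an unknown one. Our method attains and certifies this order without knowing $s$ or $\beta$. On the same class, the noiseless population argmin program of degree $d$ has worst-case value of order $d^{-\min(2s,\beta)}$.
(iii) If the jump between two pieces may vanish, the exponent $2s$ of that program drops to $s+O(\sqrt s)$ as $s\to\infty$, even for a flat interface.
\end{abstract}

\maketitle

\section{Introduction}

Henrion, Korda and Lasserre \cite{HKL} approximate a possibly discontinuous function $f:\X\to\Y$ by
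\begin{equation}\label{argmin}
\x\mapsto\hat f(\x):=\min\{\arg\min_{y\in\Y}p(\x,y)\},
\end{equation}
where $p$ is a polynomial. They compute $p$ from exact samples of $f$ by a convex program, which minimizes the slack $\gamma$ in
\begin{equation}\label{slack}
p(\x,y)-p(\x,f(\x))+\gamma(\x)\ \ge\ (y-f(\x))^2,\qquad y\in\Y .
\end{equation}
The slack bounds $(\hat f-f)^2$. The program therefore returns both an approximant and a certificate of its accuracy, and it needs no model for $f$.

Two questions are raised at the end of \cite{HKL}. How fast does the approximation converge on standard classes of discontinuous functions? What can be done when $\x$ and $f(\x)$ are corrupted by noise? Noise in $\x$ is especially harmful, since it blurs the discontinuities that the method is meant to preserve.

We show that the two questions are closely related. The optimal slack measures how well $f$ is determined by the moments of its graph, and Gaussian noise leaves essentially only the moments of low degree accessible.

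\subsection*{Contribution}
We observe $N$ samples of $(\x,f(\x))$ with Gaussian noise of known positive variance in every coordinate. The law of $\x$, called the design, is either uniform on a cube (``known'') or has an unknown density between two known positive bounds. A method outputs an approximant and a bound on its squared error. We call it \emph{valid} if the bound holds with probability $0.9$ whatever the measurable function and the design. Let $\cE_N$ be the infimum, over valid methods, of the expected bound at a given function and design.

\begin{itemize}
\item \emph{One method is nearly optimal for all functions} (Theorem \ref{main}). We construct a valid method with output of the form \eqref{argmin}. For every function and design, its expected error and its expected bound are at most $C\cE_{N'}$, with $N'=\lfloor cN/(\log N)^{n+2}\rfloor$. Thus a correct guess of $f$, which still has to be verified on the data, saves at most a polylogarithmic factor in the sample size.

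\item \emph{Exact rates} (Theorem \ref{rates}). Take the piecewise model of \cite{HKL} with $n\ge2$, separated $C^s$ pieces and nondegenerate $C^\beta$ interfaces. The worst-case optimal slack at degree $d$ has order $d^{-\min(2s,\beta)}$. By comparison, polynomial approximation of a step has squared error of order $1/d$. Under noise the minimax squared error has order $(\log\log N/\log N)^\kappa$, with $\kappa=\min(2s,\beta)$ for the known design and $\kappa=\min(2s,\beta,2)$ for an unknown one.

\item \emph{Corners and kinks} (Theorem \ref{general}). For an unknown design and $\beta\ge1$, the same rate holds up to a factor $(\log\log N)^3$ for arbitrary transversal junctions, with no separation of the pieces.

\item \emph{Vanishing jumps are harder to certify than jumps} (Theorem \ref{vanish}). For the known design and two pieces that may touch, the exponent $2s$ of the slack fails when $s>10$. It is $s+O(\sqrt s)$ for large $s$, and no valid method can certify better.
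\end{itemize}

\noindent{\bf Prior work and novelty.}
The argmin of a polynomial was used for graph recovery from moments in \cite{Marx}. The analysis in \cite{HKL} covers exact samples, and its generalization bound is expressed through the computed slack, for which no rate is given. Stable recovery of sets from moments under a box constraint is studied in \cite{Lewis,Putinar}.

In statistics our model is errors-in-variables regression. Logarithmic rates for smooth functions go back to Fan and Truong \cite{FT}; see \cite{CT} for adaptive estimators. The scale $\log N/\log\log N$ for compact supports appears in \cite{Meister}. Convex boundaries observed through blur or noise are treated in \cite{GZ,BKY}. We know of no earlier sharp rate for multivariate discontinuous regression in this model.

A benchmark like $\cE_N$ was introduced by Cai, Low and Xia \cite{CLX} for the value of a convex function at a point. Duality between two-point lower bounds and estimators of a fixed linear functional is developed in \cite{DL,JN,PW}, and confidence bounds obtained by optimizing over mixing measures in \cite{IW}. We also use three known ideas: Hermite estimates of moments \cite{WY}, the nearly parametric estimation of Gaussian mixtures \cite{GV}, and the perceptron or herding recursion \cite{Collins,Welling}. What is new is that, applied to graphs, they give one polynomial argmin method that is nearly optimal at every function. The estimates of the slack in Sections \ref{sec:rates} and \ref{sec:vanish} are also new, to our knowledge.

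\subsection*{Outline}
Section \ref{sec:dual} identifies the optimal slack with a moment problem. Section \ref{sec:noise} describes the method and proves its optimality. Section \ref{sec:rates} computes rates for piecewise smooth functions, and Section \ref{sec:vanish} treats vanishing jumps.

\section{The argmin program and moments of graphs}\label{sec:dual}

\subsection*{Notation and definitions}
Let $\X=[-1,1]^n$ and $\Y=[-1,1]$. Let $\lambda$ be the uniform probability measure on $\X$ and $\|\cdot\|$ the norm of $L^2(\lambda)$. Fix either $a=b=1$ (known design) or $0<a<1<b$ (unknown design). A \emph{pair} $\mu=(f,\rho)$ consists of a measurable $f:\X\to\Y$ and a probability measure $\rho$ with $a\lambda\le\rho\le b\lambda$. We identify $\mu$ with the law of $(\x,f(\x))$ for $\x\sim\rho$. A second pair is always written $\mu'=(g,\rho')$.

The noise levels are $\sigma_x,\sigma_y>0$. Put $\nu=n+1$ and $\z=(\x/\sigma_x,y/\sigma_y)$, and let $R$ be the maximum of $|\z|$ on $\X\times\Y$. For a degree $d$ define
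\[
\Phi(\x,y)=\big(\z^\alpha/\sqrt{\alpha!}\big)_{|\alpha|\le d}\in\R^D,\qquad m(\mu)=\int\Phi\,d\mu .
\]
We write $|p|_\infty$ for the maximum of $|p|$ on $\X\times\Y$. Positive constants $c,C$ may change from line to line. They depend only on $n,a,b,\sigma_x,\sigma_y$ and on the parameters of the function class under discussion. Both $N$ and $d$ are assumed large in terms of these quantities.

The $C^s$ norm controls the derivatives of order at most $\lceil s\rceil-1$, and the H\"older seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. We use three classical facts; see \cite{Timan}.
\begin{itemize}
\item (Jackson) Any $h\in C^s(\X)$ is uniformly within $Cd^{-s}\|h\|_{C^s}$ of a polynomial of degree $d$.
\item (Nikolskii) If $q$ is univariate of degree $O(d)$ and $I$ is an interval of length $\asymp1$, then $\max_I|q|\le Cd^2\int_I|q|$.
\item (Bernstein) For such $q$ and $I$, we have $|q|\le C\max_I|q|$ at complex points within $O(d^{-2})$ of $I$, or within $O(d^{-1})$ of its midpoint.
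\end{itemize}

\subsection{Duality}
For a pair $\mu$ and a polynomial $p$ let
\begin{equation}\label{S}
S_\mu(p)=\sup_{\mu'}\Big\{\int(g-f)^2d\rho'-\int p\,d\mu'+\int p\,d\mu\Big\},\qquad
\Gamma_d(\mu)=\inf_{\deg p\le d}S_\mu(p).
\end{equation}
For the known design, $S_\mu(p)=\int\gamma\,d\lambda$, where $\gamma$ is the smallest function satisfying \eqref{slack}. So $\Gamma_d$ is the population value of the program of \cite{HKL}, in its version with one slack per sample and an averaged objective. For either design, if $p\ge0$ on $\X\times\Y$ then
\begin{equation}\label{barrier}
S_\mu(p)\le b\int\max_{y\in\Y}\big[(y-f(\x))^2-p(\x,y)\big]_+d\lambda+b\int p(\x,f(\x))\,d\lambda .
\end{equation}

\begin{lem}\label{dual}
Let $h:\X\to\Y$ be measurable. The set
\[
\cK_h=\Big\{\Big(\int(g-h)^2d\rho',\ m(\mu')\Big):\ \mu'\text{ a pair}\Big\}
\]
is convex and compact. Let $\langle\cdot,\cdot\rangle_*$ be any inner product on $\R^D$ and put $p_\theta=\langle\theta,\Phi\rangle_*$. For $\bar m\in\R^D$ and $t\ge0$,
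\begin{multline}\label{duality}
\max\Big\{\int(g-h)^2d\rho':\ \|m(\mu')-\bar m\|_*\le t\Big\}\\
=\inf_\theta\Big\{\sup_{\mu'}\int\big[(y-h(\x))^2-p_\theta\big]d\mu'+\langle\theta,\bar m\rangle_*+t\|\theta\|_*\Big\},
\end{multline}
where $\max\emptyset=-\infty$. In particular, $\Gamma_d(\mu)$ is the maximum of $\int(g-f)^2d\rho'$ over the pairs with the same moments as $\mu$ up to degree $d$.
\end{lem}

\begin{proof}
The integral of a bounded measurable compact-valued correspondence with respect to an atomless measure is convex and compact \cite{Aumann}. Apply this to
\[
\x\mapsto\big\{w\,\big((y-h(\x))^2,\Phi(\x,y)\big):y\in\Y,\ w\in[a,b]\big\}.
\]
Intersecting with the hyperplane where the zeroth moment is $1$ gives $\cK_h$. By the minimax theorem \cite{Sion}, we may exchange the supremum over $(l,m)\in\cK_h$ and the infimum over $\theta$ of $l-\langle\theta,m-\bar m\rangle_*+t\|\theta\|_*$. This is \eqref{duality}. For the last statement take $h=f$, $\bar m=m(\mu)$ and $t=0$.
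\end{proof}

\section{Recovery from noisy samples}\label{sec:noise}

After rescaling, the data are independent vectors $Z_i=\z_i+\eta_i$, $i=1,\dots,N$. Here $(\x_i,y_i)\sim\mu$, and $\eta_i$ is an independent standard Gaussian vector in $\R^\nu$, with density $\varphi$. Let $\pi_\mu$ be the density of $Z_i$.

\subsection{Valid methods}
A method maps the data, possibly with randomization, to a function $\hat f$ and a number $\hat r\ge0$. It is \emph{valid} if, under every pair $(f,\rho)$, the event $\|\hat f-f\|^2\le\hat r$ has probability at least $0.9$. Define
\[
\cE_N(\mu)=\inf\{\E_\mu\hat r:\ (\hat f,\hat r)\text{ is a valid method using $N$ samples}\}.
\]
The method in this infimum may depend on $\mu$. Call two pairs \emph{$N$-close} if the laws of their $N$ samples are within total variation distance $0.3$. The next lemma is the usual two-point argument.

\begin{lem}\label{two}
If $\mu$ and $\mu'$ are $N$-close, then $\cE_N(\mu)\ge\|f-g\|^2/8$. Moreover every estimator has expected squared error at least $\|f-g\|^2/8$ under one of the two pairs.
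\end{lem}

\begin{proof}
Under $\mu$, a valid method satisfies both $\|\hat f-f\|^2\le\hat r$ and $\|\hat f-g\|^2\le\hat r$ with probability at least $1-0.1-0.4$. On that event $\hat r\ge\|f-g\|^2/4$. For the second claim, integrate $\|\hat f-f\|^2+\|\hat f-g\|^2\ge\|f-g\|^2/2$ against the minimum of the two laws, which has mass at least $0.7$.
\end{proof}

Changing $f$ by at least $1$ on a set of measure $0.3/(bN)$ gives
\begin{equation}\label{floor}
\cE_N(\mu)\ge c/N .
\end{equation}
Write $H^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$. The total variation distance between the $N$-fold products is at most $\sqrt N H(\pi,\pi')$.

Let $\Psi=(\mathrm{He}_\alpha/\sqrt{\alpha!})_{|\alpha|\le d}$ be the orthonormal Hermite polynomials. Their generating function gives
\begin{equation}\label{hermite}
\big\|\pi_\mu/\varphi-m(\mu)^\top\Psi\big\|_{L^2(\varphi)}\le\tau_d:=\Big(\sum_{j>d}R^{2j}/j!\Big)^{1/2}.
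\end{equation}
This holds for every probability measure on $\X\times\Y$. Hence two such measures with the same moments up to degree $d$ have noisy densities within total variation distance $\tau_d$.

\subsection{A numerical scheme}
Take $d=\lceil\log N\rceil$, so that $\tau_d\le N^{-2}$ and $D\le C(\log N)^{n+1}$. Use two disjoint subsamples of size $M=\lfloor N/2\rfloor$.

\medskip\noindent\emph{Step 1: weights.}
Let $L=\lceil R+3\sqrt{\log N}\rceil$ and divide $U=[-L,L]^\nu$ into cubes of side $1/L$. On a cube containing $N_Q$ points of the first subsample put
\[
\hat\pi=L^\nu(N_Q+\log N)/M .
\]
Let $\cH=L^2(U,du/\hat\pi(u))$. The map $J:m\mapsto(m^\top\Psi)\varphi$ embeds $\R^D$ in $\cH$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product it induces on $\R^D$.

\medskip\noindent\emph{Step 2: moments.}
Let $\chi_1,\dots,\chi_D$ be an orthonormal basis of the range of $J$. Summing over the second subsample, define $\hat m$ by
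\[
J\hat m=\sum_{l=1}^D\Big(\frac1M\sum_{i:\,Z_i\in U}\frac{\chi_l(Z_i)}{\hat\pi(Z_i)}\Big)\chi_l .
\]

\medskip\noindent\emph{Step 3: approximant.}
Start from $\theta_1=0$. For $k=1,\dots,N^2$, let $f_k$ be the argmin \eqref{argmin} of $p_{\theta_k}$. Let $\rho_k$ be a design minimizing $\int p_{\theta_k}(\x,f_k(\x))\,d\rho_k$. (Its density is $b$ where the integrand is below a threshold and $a$ where it is above.) With $\mu_k=(f_k,\rho_k)$ set
\[
\theta_{k+1}=\theta_k+m(\mu_k)-\hat m .
\]
Output $\hat f=f_k$ for an index $k$ chosen uniformly at random.

\medskip\noindent\emph{Step 4: certificate.}
Let $t=(C_0D/N)^{1/2}$, where $C_0\ge16$ is fixed in the proof below. Output as $\hat r$ the positive part of \eqref{duality} with $h=\hat f$ and $\bar m=\hat m$, divided by $a$.

\medskip
For the known design, the right side of \eqref{duality} is the argmin program with target $\hat f$, changed in two ways. The integral of $p$ over the graph is replaced by its estimate from the data, and a norm penalty is added.

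\subsection{Optimality for every function}
For this method put $\cR_N(\mu)=\E_\mu\big(\|\hat f-f\|^2+\hat r\big)$.

\begin{thm}\label{main}
There are $N_0,c,C$, depending only on $n,a,b,\sigma_x,\sigma_y$, such that for $N\ge N_0$ the method is valid and, for every pair $\mu$,
\begin{equation}\label{opt}
\cR_N(\mu)\le130\,(b/a)^2\,\cE_{N'}(\mu),\qquad N'=\big\lfloor cN/(\log N)^{n+2}\big\rfloor .
\end{equation}
Moreover $\cR_N(\mu)\le C(\log N)^{n+2}\cE_N(\mu)$.
\end{thm}

\begin{proof}
\emph{The weights.} Put $\delta=L^\nu\log N/M$. We have $|\nabla\log\pi_\mu(u)|\le|u|+R$, so $\pi_\mu$ varies by a bounded factor on each cube. By Chernoff's bounds, with probability at least $1-N^{-2}$ every count satisfies
\[
\tfrac12\E N_Q-C\log N\le N_Q\le2\E N_Q+C\log N .
\]
In that case
\begin{equation}\label{good}
c(\pi_\mu+\delta)\le\hat\pi\le C(\pi_\mu+\delta)\quad\text{on }U .
\end{equation}
Failure of \eqref{good} contributes at most $CN^{-2}$ to $\cR_N$. From now on we condition on a first subsample satisfying \eqref{good}.

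Since $\hat\pi\ge1/N$ and $\varphi\le1$, the bound \eqref{hermite} gives, for every pair,
\begin{equation}\label{trunc}
\|\pi_{\mu'}-Jm(\mu')\|_{\cH}\le N^{-3/2},\qquad\|m(\mu')\|_*\le2\sqrt N .
\end{equation}

\emph{Validity.} The mean of $J\hat m$ is the orthogonal projection of $\pi_\mu$ on the range of $J$. Its total variance is at most
\[
\frac1M\sum_l\int_U\chi_l^2\,\pi_\mu/\hat\pi^2\le CD/N .
\]
Let $e=\|\hat m-m(\mu)\|_*$. By \eqref{trunc} we can fix $C_0$, independently of $\mu$, so that $\E e^2\le t^2/20$. When $e\le t$, the pair $\mu$ is feasible in Step 4, and then $\hat r\ge\|\hat f-f\|^2$. The overall failure probability is at most $1/20+N^{-2}\le0.1$.

\emph{The error.} Define
\[
\omega(u)=\max\Big\{\int(g-f)^2d\rho':\ \|m(\mu')-m(\mu)\|_*\le u\Big\}.
\]
By Lemma \ref{dual}, $\omega$ is nonnegative, nondecreasing and concave.

The pair $\mu_k$ minimizes $\langle\theta_k,m(\mu')\rangle_*$ over all pairs. Comparing it with $\mu$ gives $\langle\theta_k,m(\mu_k)-\hat m\rangle_*\le e\|\theta_k\|_*$. Each increment in Step 3 has norm at most $G=4\sqrt N+e$. Hence
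\[
\|\theta_{k+1}\|_*^2\le(\|\theta_k\|_*+e)^2+G^2,
\]
and by induction $\|\theta_{k+1}\|_*\le G\sqrt k+ek$. Take $k=N^2$. The average of the vectors $m(\mu_k)$ is then within $G/N+2e\le t+3e$ of $m(\mu)$. Since $\cK_f$ is convex,
\[
\frac1{N^2}\sum_k\int(f_k-f)^2d\rho_k\le\omega(t+3e).
\]
By concavity and $\E e\le t$, we get $\E\|\hat f-f\|^2\le4\omega(t)/a$.

Next, $(g-\hat f)^2\le2(g-f)^2+2(f-\hat f)^2$ gives $a\hat r\le2\omega(t+e)+2b\|\hat f-f\|^2$. Therefore
\begin{equation}\label{upper}
\E\big(\|\hat f-f\|^2+\hat r\big)\le16\,b\,a^{-2}\,\omega(t).
\end{equation}

\emph{Comparison with other methods.} Let $\mu'$ attain $\omega(t)$. By \eqref{trunc}, $\|\pi_{\mu'}-\pi_\mu\|_{\cH}\le2t$. On $U$ we use \eqref{good} and the inequality
\[
(\sqrt u-\sqrt v)^2\le2(\sqrt{u+\delta}-\sqrt{v+\delta})^2+2\delta\le\frac{2(u-v)^2}{v+\delta}+2\delta .
\]
Outside $U$ each density has mass at most $N^{-2}$. Thus
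\begin{equation}\label{hell}
H^2(\pi_\mu,\pi_{\mu'})\le Ct^2+2\delta(2L)^\nu+2N^{-2}\le C(\log N)^{n+2}/N .
\end{equation}
So $\mu$ and $\mu'$ are $N'$-close if $c$ is small, and Lemma \ref{two} gives $\omega(t)\le8b\,\cE_{N'}(\mu)$. This bound does not depend on the first subsample. With \eqref{upper} it proves \eqref{opt}, the term $CN^{-2}$ being absorbed by \eqref{floor}.

For the last claim let $w=c/(\log N)^{n+2}$ and $\bar\mu=(1-w)\mu+w\mu'$. By convexity of $H^2$, we have $H^2(\pi_\mu,\pi_{\bar\mu})\le0.04/N$ for small $c$. By convexity of $\cK_f$, some pair realizes the point $(w\,\omega(t),m(\bar\mu))$. Its noisy density is within total variation distance $N^{-2}$ of $\pi_{\bar\mu}$, so this pair is $N$-close to $\mu$. Hence $w\,\omega(t)\le8b\,\cE_N(\mu)$, and we conclude as before.
\end{proof}

\begin{rem}[Noise in $\x$ is essential]
No such theorem holds for $\sigma_x=0$. A method could then output a fixed function and certify it through the mean squared residual minus $\sigma_y^2$. This gives $\cE_N(\mu)\le CN^{-1/2}$ for every pair, whereas no single estimator is uniformly consistent over all measurable functions.
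\end{rem}

\subsection{From degree to sample size}
Put
\[
\ell_N=\log N/\log\log N .
\]

\begin{cor}\label{transfer}
{\rm(a)} Two pairs with the same moments up to degree $\lceil3\ell_N\rceil$ are $N$-close. Consequently $\cE_N(\mu)\ge\Gamma_{\lceil3\ell_N\rceil}(\mu)/(8b)$.

{\rm(b)} For every polynomial $p$ of degree at most $k$, with $k\ge1$,
\[
\cR_N(\mu)\le CS_\mu(p)+(Ck)^{k/2}(1+|p|_\infty)\sqrt{(\log N)^{n+2}/N}.
\]
If $k\le\ell_N/3$ and $|p|_\infty\le C^k$, the last term is at most $N^{-1/4}$.
\end{cor}

\begin{proof}
(a) Stirling's formula gives $\tau_{\lceil3\ell_N\rceil}=N^{-3/2+o(1)}$. Apply \eqref{hermite} and Lemmas \ref{dual} and \ref{two}.

(b) Write $p=\sum p_\alpha\z^\alpha$ and $\tilde p=\sum p_\alpha\mathrm{He}_\alpha$, so that $\int\tilde p\,\pi_\mu=\int p\,d\mu$. We have $\sum|p_\alpha|\le C^k|p|_\infty$ and $\mathrm{He}_\alpha(u)=\E(u+i\eta)^\alpha$. Gaussian moment bounds then give $\|\tilde p\|_{L^2(\pi_\mu)}\le(Ck)^{k/2}|p|_\infty$ for every pair. For the pair $\mu'$ in \eqref{hell}, the definition \eqref{S} and Cauchy--Schwarz give
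\[
\omega(t)\le S_\mu(p)+\int\tilde p\,(\pi_{\mu'}-\pi_\mu)\le S_\mu(p)+2(Ck)^{k/2}|p|_\infty H(\pi_\mu,\pi_{\mu'}).
\]
Now use \eqref{upper} and \eqref{hell}. Finally, $(Ck)^{k/2}\le N^{1/6+o(1)}$ for $k\le\ell_N/3$.
\end{proof}

\section{Rates for piecewise smooth functions}\label{sec:rates}

\subsection{Separated pieces}
We take the piecewise model of \cite[Section 2]{HKL} with smooth functions in place of polynomials. Fix $s,\beta>0$, an integer $k\ge2$, and $B$ large enough in terms of $n,s,\beta$. The class $\cF$ consists of the functions $f:\X\to\Y$ with at most $k$ pieces,
\[
f=h_i\quad\text{on}\quad\X_i=\{\x:g_i(\x)<g_j(\x)\ \ \forall j\ne i\},
\]
where $\|h_i\|_{C^s}\le B$, $\|g_i\|_{C^\beta}\le B$, and for $i\ne j$
\begin{align}
&\lambda(|g_i-g_j|\le u)\le Bu\quad\text{for all }u>0,\label{margin}\\
&|h_i-h_j|\ge1/B\quad\text{on }\X.\label{sep}
\end{align}
Suprema over a class include the supremum over designs.

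\begin{thm}\label{rates}
Let $n\ge2$. Put $\kappa=\min(2s,\beta)$ for the known design and $\kappa=\min(2s,\beta,2)$ for an unknown design. Then
\[
\sup_{\cF}\Gamma_d\asymp d^{-\kappa},\qquad
\sup_{\cF}\cR_N\ \asymp\ \inf_{\tilde f}\sup_{\cF}\E\|\tilde f-f\|^2\ \asymp\ \ell_N^{-\kappa},
\]
where the infimum is over all estimators.
\end{thm}

\begin{proof}
By Corollary \ref{transfer} and Lemmas \ref{dual} and \ref{two}, two constructions suffice. For the upper bounds we need, for each pair, a polynomial $p$ of degree $O(d)$ with $|p|_\infty\le C^d$ and $S_\mu(p)\le Cd^{-\kappa}$. For the lower bounds we need two pairs in the class with the same moments up to degree $d$ and with $\|f-g\|^2\ge cd^{-\kappa}$.

Let $\tilde h_i,\tilde g_i$ be Jackson approximants of degree $d$. Put $\varepsilon=d^{-s}$ and $W=\prod_i(y-\tilde h_i(\x))$. Given $(\x,y)$, let $r$ be the distance from $y$ to the nearest of the values $\tilde h_i(\x)$. By \eqref{sep}, $|W|\asymp r$.

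\medskip\noindent\emph{Upper bound, known design.}
Fix an integer $q$ with $2qs\ge\beta+2s$. As in \cite{HKL} we use Hermite interpolation in $y$, but to order $2q$. The higher order makes the construction insensitive to the errors $h_i-\tilde h_i$.

Let $\Delta$ be an even power of $\prod_{i<j}(\tilde h_i-\tilde h_j)$ that clears the denominators of the interpolation basis. Then $\Delta\asymp1$, and there are polynomials $L_j(\x,y)$ of degree $O(d)$ with
\[
|L_j-\Delta\,\mathbf 1_{i=j}|\le C|y-\tilde h_i|^{2q}\quad\text{for all }i,j .
\]
With a large constant $A$, set
\begin{equation}\label{wells}
p=d^\beta\Big(\sum_j\tilde g_jL_j+AW^{2q}\Big)+AW^2 .
\end{equation}
Let $\x\in\X_i$, and let $\tilde h_j(\x)$ be the value nearest to $y$. Since $d^\beta\varepsilon^{2q}\le\varepsilon^2$,
\[
p(\x,y)\ge d^\beta\Delta\tilde g_j+2r^2,\qquad p(\x,f(\x))\le d^\beta\Delta\tilde g_i+C\varepsilon^2 .
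\]
If $j=i$ then $(y-f)^2\le2r^2+C\varepsilon^2$, and in all cases $(y-f)^2\le4$. So the slack satisfies
\[
\gamma(\x)\le C\varepsilon^2+\max_{j\ne i}\big[4-d^\beta\Delta(\tilde g_j-\tilde g_i)\big]_+ .
\]
On $\X_i$ we have $d^\beta(\tilde g_j-\tilde g_i)\ge d^\beta(g_j-g_i)-C\ge-C$. The last term is therefore bounded, and it vanishes unless $g_j-g_i\le Cd^{-\beta}$ for some $j\ne i$. By \eqref{margin}, $S_\mu(p)\le C(d^{-2s}+d^{-\beta})$.

\medskip\noindent\emph{Upper bound, unknown design.}
We may assume $s\le1$ and $\beta\le2$. We build a nonnegative $p$ and use \eqref{barrier}. Fix an integer $q>n+2$ and a large constant $A$. Define a polynomial $Q\ge0$ of degree $O(d)$ by
\[
Q(A\sin^2\vartheta)=\Big(\frac{2\sin d\vartheta}{d\sin\vartheta}\Big)^{2q}.
\]
It satisfies $Q(v)\ge1$ for $v\le2d^{-2}$, and $Q(v)\le C(1+d^2|v|)^{-q}$ on $[-d^{-2},A]$. Also $Q\le C_1^d$ on $[-A,A]$ for some constant $C_1$.

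Let $\xi$ run over a grid in $\X$ of spacing $\asymp1/d$, such that every point of $\X$ is within $1/d$ of the grid. For $i\ne j$ put $G=g_j-g_i$. Let $T_\xi G$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\xi$, and define
\[
v_{ij\xi}(\x)=|\x-\xi|^2-\varrho\,T_\xi G(\x),\qquad\varrho=c\,d^{\beta-2}.
\]
Let $w=1/(4B)$ and choose $r_0>0$ with $Br_0^s\le w$. For small $c$ we have $\varrho|G-T_\xi G|\le(|\x-\xi|^2+d^{-2})/2$, and
\begin{equation}\label{three}
\begin{aligned}
&v_{ij\xi}\le2d^{-2}&&\text{if }G(\x)\ge0\text{ and }|\x-\xi|\le1/d,\\
&v_{ij\xi}\ge\tfrac12|\x-\xi|^2+\varrho|G(\x)|-\tfrac12d^{-2}&&\text{if }G(\x)\le0,\\
&v_{ij\xi}\ge r_0^2/2&&\text{if }|\x-\xi|\ge r_0 .
\end{aligned}
\end{equation}
Take a polynomial $V_{j\xi}:\Y\to[0,1]$ of degree $O(d)$ which is at least $1/2$ for $|y-h_j(\xi)|\le2w$ and at most $(2C_1)^{-d}$ for $|y-h_j(\xi)|\ge3w$. By Hoeffding's inequality, a binomial distribution function with success probability $(y-h_j(\xi))^2/(B+1)^2$ will do. With $A'$ large, set
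\[
p=A'W^2+8\sum_{i\ne j}\sum_\xi Q(v_{ij\xi}(\x))\,V_{j\xi}(y).
\]

Let $\x\in\X_i$. If $|y-h_j(\x)|\le w$ for some $j\ne i$, the first line of \eqref{three} gives $p\ge4$. Otherwise, either $\tilde h_i$ is the value nearest to $y$ or $r\ge w/2$. In both cases $A'W^2\ge(y-f)^2-C\varepsilon^2$. The first integral in \eqref{barrier} is thus at most $C\varepsilon^2$.

Now let $y=f(\x)$, so that $W^2\le C\varepsilon^2$. The terms with $|\x-\xi|\ge r_0$ sum to at most $Cd^{n-2q}$. If $|\x-\xi|<r_0$ and $\x$ lies in a cell other than $\X_j$, then $|y-h_j(\xi)|\ge3w$ and the term is at most $8\cdot2^{-d}$. If $\x\in\X_j$ then $G(\x)\le0$. By the second line of \eqref{three}, the sum over $\xi$ is then at most $C(1+d^\beta|G(\x)|)^{-2}$. By \eqref{margin} this has integral at most $Cd^{-\beta}$. Hence $S_\mu(p)\le C(d^{-2s}+d^{-\beta})$.

\medskip\noindent\emph{Lower bounds $d^{-2s}$ and $d^{-\beta}$.}
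Both pairs have the uniform design. Fix an integer $q>\max(s,\beta)$, put $K=2q(d+1)+2$, and define
\[
\psi(\cos\vartheta)=\sin^{2q}\vartheta\,\sin K\vartheta,\qquad0\le\vartheta\le\pi .
\]
The derivatives of $\psi$ of order $l\le q$ are $O(K^l)$. So $K^{-s}\psi$ is bounded in $C^s$ and $K^{-\beta}\psi$ is bounded in $C^\beta$. Also $\int|\psi|\asymp\int\psi^2\asymp1$.

For odd $l$ and $i+l\le d+1$,
\[
\int_{-1}^1u^i\psi(u)^l\,du=\int_0^\pi\cos^i\vartheta\,\sin^{2ql+1}\vartheta\,\sin^lK\vartheta\,d\vartheta=0 .
\]
Indeed, the first two factors form a sine polynomial of degree less than $K$, and the third is a sine polynomial with frequencies at least $K$. Hence $\int P(u,\psi(u))\,du=\int P(u,-\psi(u))\,du$ for every polynomial $P$ of degree at most $d+1$.

It follows that the graphs of $\pm cK^{-s}\psi(x_1)$ have the same moments up to degree $d$. Integrating first in $x_2$, so do the graphs of $\sign(x_2\pm cK^{-\beta}\psi(x_1))$. These functions belong to $\cF$. The squared distances are of order $d^{-2s}$ and $d^{-\beta}$ respectively.

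\medskip\noindent\emph{Lower bound $d^{-2}$, unknown design.}
Let $f=\sign x_1$ with $\rho=\lambda$, and let $g=\sign(x_1-w)$ with $w=cd^{-2}$. Let $I$ be $[-1,w]$ or $[w,1]$. By the inequalities of Nikolskii and Bernstein, the functional $P\mapsto\int_0^wP$ on polynomials of degree at most $d$ has norm at most $Cwd^2$ in $L^1(I)$. By Hahn--Banach it is represented by a function $u_I$ on $I$, with $|u_I|\le\min(1-a,b-1)$ when $c$ is small.

Give $\rho'$ the density $1-u_{[-1,w]}(x_1)$ for $x_1<w$ and $1+u_{[w,1]}(x_1)$ for $x_1>w$. On each of the levels $y=\pm1$, the measures $\mu$ and $\mu'$ then have the same moments up to degree $d$. In particular $\rho'$ is a probability measure. Finally, $\|f-g\|^2=2w$.
\end{proof}

\begin{rem}[The value of knowing the design]
Let $f\in\cF$ have polynomial $h_i$ and $g_i$, and let the design be known. Use \eqref{wells} with $\tilde h_i=h_i$, $\tilde g_i=g_i$, and $N^{1/4}$ in place of $d^\beta$. Corollary \ref{transfer}(b) gives $\cR_N\le N^{-1/4+o(1)}$. For an unknown design, the last construction shows that even a single step cannot be located to better than order $\ell_N^{-2}$.
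\end{rem}

\subsection{Arbitrary junctions}
For an unknown design, neither the separation nor the special form of the cells affects the exponent. Let $\beta\ge1$. The class $\cG$ consists of the functions $f:\X\to\Y$ with the following structure. There are at most $k$ functions $g_i$ with $\|g_i\|_{C^\beta}\le B$ and
\begin{equation}\label{transversal}
\lambda(|g_i|\le u)\le Bu,\qquad\lambda(|g_i|\le u,\ |g_j|\le u')\le Buu'\quad(i\ne j).
\end{equation}
On each set where all the $g_i$ have prescribed nonzero signs, $f$ agrees with a function of $C^s(\X)$ norm at most $B$. Corners, kinks and vanishing jumps are allowed.

\begin{thm}\label{general}
Let $n\ge2$, $\beta\ge1$ and $\kappa=\min(2s,\beta,2)$. For an unknown design,
\[
c\,\ell_N^{-\kappa}\le\inf_{\tilde f}\sup_{\cG}\E\|\tilde f-f\|^2\le\sup_{\cG}\cR_N\le C\ell_N^{-\kappa}(\log\log N)^3 .
\]
\end{thm}

\begin{proof}
The functions used in the lower bounds above belong to $\cG$. For the upper bound we may assume $s\le1$ and $\beta\le2$. We use Chebyshev needle polynomials, in the spirit of \cite{KL}. In this proof $z=(\x,y)$ denotes an unscaled point of $\X\times\Y$.

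Let $E$ be the graph of $f$ over the set where no $g_i$ vanishes. Put $\varepsilon=C_1\log d/d$. Call $z$ \emph{excluded} if some quadratic polynomial $v$, with coefficients bounded by a fixed large constant, satisfies $v\ge0$ on $E$ and $v(z)\le-\varepsilon^2$.

Let $A$ bound all such $|v|$ on $\X\times\Y$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Then $T_{\lfloor d/4\rfloor}(1-2v/A)^2$ is at most $1$ on $E$. If $C_1$ is large, it is at least $d^{2\nu+3}$ within distance $c\varepsilon^2$ of $z$. At most $d^{2\nu}$ such neighborhoods cover the excluded points. Sum the corresponding polynomials and multiply by $4d^{-2\nu-3}$. This gives $p\ge0$ of degree at most $d$, with $|p|_\infty\le C^d$, such that
\begin{equation}\label{excl}
p\ge4\ \text{ at every excluded point},\qquad p\le4d^{-3}\ \text{ on }E .
\end{equation}

It remains to bound $w=|y-f(\x)|$ when $z=(\x,y)$ is not excluded. We may assume that $w>0$ and that no $g_i$ vanishes at $\x$. Let $u_1\le u_2$ be the two smallest values of $|g_i(\x)|$, with $u_2=B$ if there is only one function. Say $g_1(\x)=u_1>0$. Put $r=c\min(w^{1/s},u_2)$, with $c$ so small that $r\le w/2$, that $Br^s\le w/2$, and that the other $g_i$ keep their signs within distance $r$ of $\x$.

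Every $z'=(\x',y')\in E$ with $|z'-z|<r$ then has $g_1(\x')<0$. Otherwise $\x$ and $\x'$ would lie in the same piece, and $|y'-y|\ge w-Br^s\ge r$.

Let $\Lambda(\x')=\nabla g_1(\x)\cdot(\x'-\x)$, or $\Lambda=0$ if $\beta=1$. Define
\[
v(z')=|z'-z|^2+\varepsilon^2-\varrho\big(\min(u_1,r)+\Lambda(\x')\big),\qquad\varrho=c\min(r,\varepsilon^{2-\beta}).
\]
If $|z'-z|\ge r$, the subtracted term is at most $|z'-z|^2$. If $g_1(\x')<0$, it is at most $C\varrho|\x'-\x|^\beta\le|\x'-\x|^2+\varepsilon^2$. So $v\ge0$ on $E$.

Since $z$ is not excluded, $\varrho\min(u_1,r)<2\varepsilon^2$. Hence $r\le C\varepsilon$, or $ru_1\le C\varepsilon^2$, or $u_1\le C\varepsilon^\beta$. By the definition of $r$,
\[
w^2\le C\Big(\varepsilon^{2s}+\min\big(1,(\varepsilon^2/u_1)^{2s}\big)+\mathbf 1_{u_1\le C\varepsilon^\beta}+\mathbf 1_{u_1u_2\le C\varepsilon^2}\Big).
\]
By \eqref{transversal} and a dyadic decomposition, the right side has integral at most $C\varepsilon^\kappa\log d$. Now \eqref{barrier} and \eqref{excl} give $S_\mu(p)\le Cd^{-\kappa}(\log d)^3$. Apply Corollary \ref{transfer}(b) with $d=\lfloor\ell_N/3\rfloor$.
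\end{proof}

\section{Vanishing jumps}\label{sec:vanish}

For the known design one might expect \eqref{sep} to be only a convenience, since a smaller jump should be easier to approximate. We show that it is needed. Let $\cF_0$ be defined as $\cF$ with $k=2$, but without \eqref{sep}.

\begin{thm}\label{vanish}
Let $n\ge2$ and let the design be known. Then
\[
\sup_{\cF_0}\Gamma_d\le Cd^{-\min(s,\beta)}\log d,\qquad
\sup_{\cF_0}\cR_N\le C\ell_N^{-\min(s,\beta)}\log\ell_N .
\]
Conversely, for an integer $j\ge1$ with $2j+1<s$, put $\kappa_j=s+2j+1+\max(s/j,5)$. Then, for every $\beta$,
\[
\sup_{\cF_0}\Gamma_d\ge cd^{-\kappa_j},\qquad\sup_{\cF_0}\cE_N\ge c\,\ell_N^{-\kappa_j}.
\]
These lower bounds already hold for continuous functions with interface $x_2=0$.
\end{thm}

We have $\kappa_2<2s$ for $s>10$, and $\kappa_j=s+O(\sqrt s)$ for $j=\lfloor\sqrt s\rfloor$. So for $\beta\ge s$ the exponent lies between $s$ and $s+O(\sqrt s)$.

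\begin{proof}
By Corollary \ref{transfer}, it suffices to construct $p$ with $|p|_\infty\le C^d$ and small slack, and to bound $\Gamma_d$ from below.

\medskip\noindent\emph{Upper bound.}
We rescale the two-piece quartic of \cite[Section 2]{HKL}. Let $\varepsilon=d^{-\min(s,\beta)}$. With Jackson approximants as before, put $u=y-\tilde h_1$, $\Delta=\tilde h_2-\tilde h_1$ and $G=c(\tilde g_1-\tilde g_2)$, where $c$ is chosen so that $|G|\le1/2$. Set
\begin{equation}\label{quartic}
p=\varepsilon^{-1}u^2\big[(u-\Delta)^2+G\Delta(u/3-\Delta/2)\big].
\end{equation}
If $|u|\le|u-\Delta|$, the bracket is at least $(u-\Delta)^2/3$. Replacing $(u,G)$ by $(\Delta-u,-G)$ changes $p$ only by a function of $\x$. So if $\tilde h_l$ is the value nearest to $y$, at distance $r$, then
\[
p(\x,y)\ge p(\x,\tilde h_l)+r^4/(3\varepsilon).
\]
Moreover $p(\x,\tilde h_2)-p(\x,\tilde h_1)=-G\Delta^4/(6\varepsilon)$. For $\x\in\X_i$ we have
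\[
p(\x,f)\le p(\x,\tilde h_i)+C\varepsilon,\qquad(y-f)^2\le3r^2+3\Delta^2\mathbf 1_{l\ne i}+C\varepsilon^2 .
\]
Note that $3r^2-r^4/(3\varepsilon)\le C\varepsilon$. If $|g_1-g_2|\ge C\varepsilon$, then $G$ has the sign and the order of $g_1-g_2$, and $3\Delta^2-|G|\Delta^4/(6\varepsilon)\le C\varepsilon/|G|$. Otherwise $|G|\le C\varepsilon$ and the slack is bounded. Thus $\gamma\le C\min(1,\varepsilon/|g_1-g_2|)$, and \eqref{margin} gives $S_\mu(p)\le C\varepsilon\log d$.

\medskip\noindent\emph{Lower bound.}
Fix an integer $q>s$. Put $K=2qd+3$, $\varepsilon=cK^{-s}$, $h(t)=t^j/2$ and $f_0(t)=h(\max(t,0))$. Define
\[
f(\x)=f_0(x_2)+\varepsilon(1-x_1^2)^qT_K(x_1).
\]
The last term is bounded in $C^s$, by the same computation as for $\psi$. So $f\in\cF_0$. Let $p$ have degree at most $d$ and slack $\gamma\ge0$, and put $S=\int\gamma\,d\lambda$. Then $F(\x,y)=p(\x,y)-p(\x,f(\x))+\gamma(\x)$ is nonnegative.

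\smallskip
\emph{(1) The polynomial is almost constant in $y$ on a tube.}
Expand
\[
p\big(\x,f_0(x_2)+\varepsilon(1-x_1^2)^qu\big)=\sum_lc_l(\x)T_l(u).
\]
Each $c_l$ is a polynomial in $x_1$ of degree at most $2qd$. Substitute $u=T_K(x_1)$ and integrate against $\sqrt{1-x_1^2}\,dx_1$. All terms with $l\ge1$ vanish, since $T_l\circ T_K=T_{lK}$ and $K>2qd+2$. They also vanish if $u$ is instead averaged against the arcsine law.

Hence the integral of $F(\x,f_0+\varepsilon(1-x_1^2)^qu)$ against $\sqrt{1-x_1^2}\,d\lambda$ and the arcsine law is at most $S$. We can therefore fix all coordinates except $t=x_2$, with $|x_1|\le1/2$, so that
\begin{equation}\label{tube}
\int_{-1}^1\gamma(t)\,dt+\int_{-1}^1\!\int_{-1}^1F\big(t,f_0(t)+\varepsilon'u\big)\,du\,dt\le CS,
\end{equation}
where $\varepsilon'=\varepsilon(1-x_1^2)^q\asymp\varepsilon$.

\smallskip
\emph{(2) Complex extension.}
Subtract from $p(t,h(t)+\varepsilon'u)$ its mean over $u\in[-1,1]$. The result is a polynomial of degree $O(d)$. By \eqref{tube} its $L^1$ norm on $[0,1]\times[-1,1]$ is at most $CS$. Apply the inequalities of Nikolskii and Bernstein in each variable. They bound it by $Cd^4S$ for complex $|t|\le d^{-2}$ and $|u|\le2/d$. The same argument applies to $p(t,\varepsilon'u)$ on $[-1,0]\times[-1,1]$. Cauchy's estimate gives
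\begin{equation}\label{deriv}
|\partial_yp(t,y)|\le\Lambda:=Cd^5S/\varepsilon
\end{equation}
for complex $|t|\le d^{-2}$ and complex $y$ within $\varepsilon'/d$ of $0$ or of $h(t)$.

\smallskip
\emph{(3) The tube widens where the pieces meet.}
There are polynomials $P_0,P_1$ with
\[
\partial_yp(t,h/2+v)=P_0(t,\zeta)+vP_1(t,\zeta),\qquad\zeta=v^2-h(t)^2/4 .
\]
Put $A=d^{-2j}/2$ and $\zeta_0=A\varepsilon'/(4d)$. Since $s>2j+1$, we have $\varepsilon^2=o(\zeta_0)$ and $\zeta_0=o(A^2)$.

Let $|t|=d^{-2}$, so that $|h|=A$, and let $|\zeta|\le\zeta_0$. The two corresponding values of $v$ are within $2\zeta_0/A\le\varepsilon'/d$ of $\pm h/2$, and have modulus at least $A/4$. Applying \eqref{deriv} to both gives
\[
|P_0|\le\Lambda,\qquad|P_1|\le4\Lambda/A .
\]
By the maximum principle in $t$, these bounds hold for all $|t|\le d^{-2}$ and $|\zeta|\le\zeta_0$.

\smallskip
\emph{(4) Conclusion.}
Take real $t$ with $|t|\le\varepsilon^{1/j}\le d^{-2}$. Then $|h|\le\varepsilon/2$, and $f=h/2+v_f$ with $|v_f|\le2\varepsilon\le\sqrt{\zeta_0}$. For real $|v|\le\sqrt{\zeta_0}$ we have $|\zeta|\le\zeta_0$. On this range, the odd part of $v\mapsto p(t,h/2+v)-p(t,h/2)$ is bounded by $\Lambda|v|$. Its even part is bounded by $2\Lambda\zeta_0/A\le\Lambda\varepsilon$.

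Average \eqref{slack} over the two points $y=h/2\pm\sqrt{\zeta_0}$. The odd part cancels between them, so
\[
\gamma(t)\ge\zeta_0-4\Lambda\varepsilon\ge\zeta_0-Cd^5S .
\]
Integrating over $|t|\le\varepsilon^{1/j}$ and using \eqref{tube} gives $S\,(\varepsilon^{-1/j}+d^5)\ge c\,\zeta_0$. Since $\zeta_0\asymp d^{-s-2j-1}$, we obtain $S\ge cd^{-\kappa_j}$.
\end{proof}

\begin{rem}
The function $f$ in the lower bound is uniformly within $Cd^{-s}$ of $f_0$. The latter is an exact polynomial argmin of fixed degree: take $\tilde h_1=0$, $\tilde h_2=h(x_2)$ and $G=x_2/2$ in \eqref{quartic}. So an argmin approximant with squared error $O(d^{-2s})$ exists, but for $s>10$ the convex program of degree $d$ cannot certify that accuracy.
\end{rem}

\section{Discussion and conclusion}

Under Gaussian noise in all variables, a polynomial argmin comes with an error certificate that no valid method improves by more than a constant, at any function, unless it is given nearly as many samples. For piecewise smooth functions with separated pieces we found the exact minimax rate. Our certificate adapts to all values of $s$ and $\beta$, although in direct regression such adaptation of confidence sets is severely limited \cite{RV}.

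Several restrictions remain. The dimension is fixed, the noise variances and density bounds are known, and the integrals in Steps 3 and 4 are assumed to be evaluated exactly. Our noiseless rates concern the value of the convex program, which can exceed the error of the best argmin approximant. For the known design, we have determined the exponent for vanishing jumps only up to $O(\sqrt s)$, and we have not obtained exponents above $2$ for arbitrary junctions. We also do not know whether the polylogarithmic loss in Theorem \ref{main} is necessary.

\begin{thebibliography}{99}

\bibitem{Aumann} R. J. Aumann. Integrals of set-valued functions. J. Math. Anal. Appl. 12:1--12, 1965.

\bibitem{BKY} V.-E. Brunel, J. M. Klusowski, D. Yang. Estimation of convex supports from noisy measurements. Bernoulli 27(2):772--793, 2021.

\bibitem{CLX} T. T. Cai, M. G. Low, Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. Ann. Statist. 41(2):722--750, 2013.

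\bibitem{Collins} M. Collins. Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. Proc. EMNLP, 2002.

\bibitem{CT} F. Comte, M.-L. Taupin. Nonparametric estimation of the regression function in an errors-in-variables model. arXiv:math/0511111, 2005.

\bibitem{DL} D. L. Donoho, R. C. Liu. Geometrizing rates of convergence, II. Ann. Statist. 19(2):633--667, 1991.

\bibitem{FT} J. Fan, Y. K. Truong. Nonparametric regression with errors in variables. Ann. Statist. 21(4):1900--1925, 1993.

\bibitem{GV} S. Ghosal, A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Statist. 29(5):1233--1263, 2001.

\bibitem{GZ} A. Goldenshluger, A. Zeevi. Recovering convex boundaries from blurred and noisy observations. Ann. Statist. 34(3):1375--1394, 2006.

\bibitem{HKL} D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023.

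\bibitem{IW} N. Ignatiadis, S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. J. Amer. Statist. Assoc. 117:1149--1166, 2022.

\bibitem{JN} A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist. 37(5A):2278--2300, 2009.

\bibitem{KL} A. Kro\'o, D. S. Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. Canad. J. Math. 65(3):600--620, 2013.

\bibitem{Lewis} A. S. Lewis. Superresolution in the Markov moment problem. J. Math. Anal. Appl. 197(3):774--780, 1996.

\bibitem{Marx} S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel-Darboux kernel. Constr. Approx. 54:391--429, 2021.

\bibitem{Meister} A. Meister. Deconvolving compactly supported densities. Math. Methods Statist. 16:63--76, 2007.

\bibitem{PW} Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

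\bibitem{Putinar} M. Putinar. Superresolution of principal semi-algebraic sets. arXiv:2008.05595, 2020.

\bibitem{RV} J. Robins, A. W. van der Vaart. Adaptive nonparametric confidence sets. Ann. Statist. 34(1):229--253, 2006.

\bibitem{Sion} M. Sion. On general minimax theorems. Pacific J. Math. 8:171--176, 1958.

\bibitem{Timan} A. F. Timan. Theory of Approximation of Functions of a Real Variable. Pergamon Press, 1963.

\bibitem{Welling} M. Welling. Herding dynamical weights to learn. Proc. ICML, 2009.

\bibitem{WY} Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48(4):1981--2007, 2020.

\end{thebibliography}
\end{document}
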